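# The Critical Gain of Gradient Feedback Optimization with Soft Constraints Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient controller drives a stable linear plant to an optimal steady state if its gain is small enough. We show that no algorithm can determine how small the gain must be, or whether it must be small at all. This holds in a fixed dimension, for a plant made of first-order lags with direct feedthrough, and for a convex cost consisting of a quadratic input cost and one-sided quadratic output penalties. A single scalar in the output equation encodes the input of a universal Turing machine. If the machine runs for $N\le\infty$ steps, the loop is globally asymptotically stable at every gain up to $2^N$ and has a diverging trajectory at every gain above $2^{cN}$, where $c$ is a constant. Hence every computable gain bound is arbitrarily conservative on this class, and no checkable criterion captures all loops that are stable without time-scale separation.

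## I. Introduction

Feedback optimization places an optimization algorithm in closed loop with a physical system, so that measurements take the place of a steady-state model [2]. Its basic tuning parameter is the controller gain. A high gain makes the optimizer fast, but can destabilize the loop through the dynamics of the plant.

Menta, Hauswirth, Bolognani, Hug and Dörfler [1] gave an explicit gain $\epsilon^\star$ below which gradient feedback on a stable linear plant converges. In their power system example, where operating limits enter as quadratic penalties, instability appeared at about $5\epsilon^\star$. They related this gap to the small amount of information and computation behind the bound. The nonlinear extension [3] reports gaps of $10$ and $290$. Linear matrix inequalities [4] and operator-theoretic estimates [5] give other sufficient conditions. One would like to know whether enough computation can close the gap.

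A related question is when the gain needs no restriction. Bianchi and Dörfler give sufficient conditions for stability at every gain, based on diagonal dominance [6] and on monotonicity [7]. Yousefi and Simpson-Porco [8] remove the restriction by adding a model-based estimator to the controller.

In this paper we prove that, for the gradient controller, neither question has an algorithmic answer. We construct a one-parameter family of loops of fixed dimension in which the logarithm of the critical gain is, up to a constant factor, the running time of a universal Turing machine. The loops have a stable linear plant with direct feedthrough and a convex piecewise quadratic cost, and they satisfy the assumptions of [1]. Each is either stable at all gains or divergent at all large gains.

Undecidability of stability is known for discrete-time saturated systems [9] and, more recently, for polynomial vector fields [10], [11]. The closest construction is that of Baeumer and Kresin [12], who treat Hawkes processes through continuous-time rectifier networks. These results concern one system at a time, with couplings that can be chosen freely. A feedback optimization loop has a prescribed gradient structure and is always stable at low gain, and our question concerns all gains at once. Moreover, the plant perturbs any computation that the controller performs. We handle this with a simulation that carries a bound on its own error, and that must repeat a verified halting computation indefinitely to keep the loop from converging.

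Several ingredients are borrowed. The affine encoding of machines follows [13], [14], the reversible program follows [15], and clocked registers in continuous time go back to [16]. Precision is treated as a computational resource in [17]. Replacing the constants of a rectifier network by a reference signal is also done in [12].

Section II describes the loop and defines its critical gain. Section III states and proves the main theorem, and Section IV applies it to gain tuning.

## II. Problem Statement

### A. Notation

We write $\|\cdot\|$ for the maximum norm and its induced norm, $\|\cdot\|_2$ for the Euclidean ones, and $\mathbf 1$ for the vector of ones. The functions
$$\sigma(s):=\max\{s,0\},\qquad \sigma_\Lambda(s):=\sigma(s)-\sigma(s-\Lambda)$$
act componentwise. Derivatives of norms, maxima and infima along trajectories are upper right Dini derivatives. *Eventually* means at all sufficiently large times.

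### B. Physical System Description

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$
with $A$ Hurwitz. This is the model of [1] with zero disturbance. Its steady states are $x=Hu$, where $H:=-A^{-1}B$.

### C. Steady-State Optimization Problem

Let $R$ be diagonal and positive definite, and let $\bar y\ge0$ be an upper limit common to all outputs. The task is to minimize
$$\Phi(x,u):=\tfrac12u^TRu+\tfrac12\|\sigma(Cx+Du-\bar y\mathbf 1)\|_2^2 \tag{2}$$
subject to $x=Hu$. The function $\Phi$ is convex with a Lipschitz gradient, and $\Phi(Hu,u)$ is strongly convex. The unique solution is the origin.

### D. Gradient Descent Flow

The controller of [1] with gain $\epsilon>0$ gives the closed loop
$$\dot x=Ax+Bu,\qquad \dot u=-\epsilon\big(Ru+(CH+D)^T\sigma(y-\bar y\mathbf 1)\big). \tag{3}$$
We call (3) *stable* if the origin is globally asymptotically stable.

**Lemma 1.** *If every trajectory of (3) converges to the origin, then (3) is stable.*

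*Proof.* If $\bar y>0$, the controller reads $\dot u=-\epsilon Ru$ near the origin, which is therefore locally exponentially stable. If $\bar y=0$, the vector field is Lipschitz and positively homogeneous. Each point of the unit sphere has a time $t\ge1$ at which its trajectory has norm less than $1/2$, and the same time works for nearby points. By compactness, finitely many such times suffice. Iterating gives exponential stability. ∎

The *critical gain* is
$$\epsilon_c:=\sup\{\bar\epsilon:\ \text{(3) is stable for all }0<\epsilon<\bar\epsilon\}.$$
Let $P\succ0$ satisfy $A^TP+PA\preceq-I$, and let $\ell:=\|CH+D\|_2\|C\|_2$. By [1, Theorem 1], all trajectories converge if $\epsilon<\epsilon^\star:=1/(2\ell\|PH\|_2)$. Thus $\epsilon_c\ge\epsilon^\star>0$. The loop needs no time-scale separation exactly when $\epsilon_c=\infty$.

## III. Stability Analysis of the Gradient Feedback Loop

Fix a universal Turing machine with a two-way infinite tape and symbols $0,\dots,b-1$, where $0$ is the blank. Encode a half tape $s_0s_1\dots$ by the number $\sum_i2s_i(2b)^{-i-1}\in[0,1]$. An *input code* is the rational number $\theta$ that encodes a finite input word followed by blanks. Let $N(\theta)\in\{1,2,\dots,\infty\}$ be the running time on this input. No algorithm decides whether $N(\theta)$ is finite [18].

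**Theorem 1.** *There are an integer $c$, a diagonal Hurwitz matrix $A$, a matrix $B$, a diagonal matrix $R\succ0$, and matrices $C_\theta,D_\theta$ affine in a scalar $\theta$, all with rational coefficients, such that $C_\theta H+D_\theta=-\frac12I$ and the following holds for every input code $\theta$ and every $\bar y\ge0$.*

*(i) If $0<\epsilon\le2^{N(\theta)}$, then (3) is stable.*

*(ii) If $N(\theta)<\infty$ and $\epsilon\ge2^{cN(\theta)}$, then (3) has an exponentially growing trajectory.*

*In particular, $2^{N(\theta)}\le\epsilon_c\le2^{cN(\theta)}$.*

All members of the family have the same state equation and the same steady-state optimization problem. For $\bar y>0$ they also have the same linearization at the optimum, and it is stable at every gain.

**Corollary 1.** *No algorithm decides, from rational data $(A,B,C,D,R,\bar y)$, whether (3) is stable at every gain. This remains true in a fixed dimension, and under the promise that the loop otherwise has diverging trajectories at all large gains.*

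The proof of Theorem 1 has three parts. We first simulate the machine exactly by a rectifier network. We then add a supervisor that bounds the error of a perturbed simulation, emits a pulse when halting is certified, and restarts the simulation. Finally, we realize this network as the fast dynamics of (3), where the pulses are the only means of sustaining growth. We abbreviate $N=N(\theta)$. All constants, including those in $O(\cdot)$, are independent of $\theta$, $\epsilon$ and $\bar y$.

### Proof of Theorem 1: Exact Simulation

Write $z=(a,z_\perp)\in\mathbb R\times\mathbb R^{k-1}$, and let $\Sigma:=\{(a,0):0\le a\le\frac12\}$. One entry of $z_\perp$, denoted by $f$, serves as a halting flag.

**Lemma 2.** *There are a dimension $k$, constants $\Lambda_0,C_0$, and vector fields $F_\theta$ on $\mathbb R^k$ with the following properties for every input code $\theta$.*

*(a) Each entry of $F_\theta(z)+z$ is a fixed rational linear combination of terms $\sigma_{\Lambda_0}(\varphi(z,\theta))$, with $\varphi$ rational and affine.*

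*(b) On a fixed neighborhood of $\Sigma$, we have $F_\theta(z)=(a,Jz_\perp)$ for a fixed matrix $J$ with $J^2=0$.*

*(c) The equation $z'=F_\theta(z)$ has a solution $z^*$ on $\mathbb R$ with $z^*(s)=(e^s,0)$ for $s\le0$. If $N=\infty$, its flag $f^*$ is identically zero. Otherwise $f^*$ is nondecreasing, equals $0$ up to a time $s_N\in[2N,C_0N]$, and equals $1$ from $s_N+3$ on.*

*Proof.* We first write one step of the machine as a program. Label the initial state $0$, the halting state $1$, and the other states by negative integers. After state $1$, let the machine pass to a further state in which it idles forever. A configuration consists of the state $q$ and the codes of the two half tapes.

The code of a half tape with first symbol $s$ lies in $[\frac{2s}{2b},\frac{2s+1}{2b}]$, and these intervals are disjoint. Deleting or prepending a given symbol is an invertible affine map. One step is therefore given by invertible rational affine maps $S_0,\dots,S_{n_0-1}$ on disjoint compact boxes. Append a coordinate $\omega\in[0,1]$, initially zero, on which $S_i$ acts by $\omega\mapsto(\omega+2i)/(2n_0)$. The images now lie in disjoint boxes as well. So the step map $S$ has a left inverse of the same form.

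An *instruction* on a vector $\xi$ of registers is an update $\xi_i\leftarrow\xi_i+w\,\sigma(\varphi(\xi))$, where $w$ is rational and $\varphi$ is rational, affine and independent of $\xi_i$. The $\ell^1$-distance $\Delta_i$ to the $i$th box is a sum of rectifiers. For a large integer $\Lambda'$ we have, on the union of the boxes,
$$S=\sum_i\big[\sigma(S_i-\Lambda'\Delta_i\mathbf 1)-\sigma(-S_i-\Lambda'\Delta_i\mathbf 1)\big].$$
Instructions can thus add the successor $S\zeta$ of a configuration $\zeta$ to other registers: write the $\Delta_i$ into scratch registers, add the sum, and subtract the $\Delta_i$ again. The same holds for the left inverse. Let the program perform
$$(\zeta,0)\to(\zeta,S\zeta)\to(0,S\zeta)\to(S\zeta,S\zeta)\to(S\zeta,0),$$
followed by $f\leftarrow f+\sigma(q)$.

Denote its instructions by $(i_j,w_j,\varphi_j)$ for $j=1,\dots,m$, and the initial register contents by $\xi^0_\theta$, which is affine in $\theta$. Under repeated execution, the registers stay in a box independent of $\theta$. Choose an integer $\Lambda_1$ with $\varphi_j\le\Lambda_1-1$ on this box.

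Let $\operatorname{hat}(s):=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$, and consider
$$\begin{aligned}
a'&=a-2\sigma(a-1),\qquad h'=v-\sigma(1-a),\\
v'&=\sigma(-1-h)-\sigma(h-6m-6),\\
\psi_j'&=\Lambda_1[\operatorname{hat}(h-6j)-\operatorname{hat}(h-6j-3)],\\
\tilde\psi_j'&=\Lambda_1[\operatorname{hat}(h-6j)-\operatorname{hat}(h-6j-2)],\\
\xi_i'&=\sum_{j:\,i_j=i}w_j\big[\sigma(\varphi_j(\xi)+\psi_j-\Lambda_1)-\sigma(\varphi_j(\xi)+\tilde\psi_j-\Lambda_1)\big].
\end{aligned}$$
For $s\le0$, a solution is $a=h=e^s$, $v=1$, $\psi=\tilde\psi=0$, $\xi=\xi_\theta^0$. For $s\ge0$ we have $1\le a<2$. The clock $h$ then sweeps $[-1,6m+6]$ up and down at unit speed, and each turn takes time $\pi$.

The gates $\psi_j,\tilde\psi_j$ vanish unless $h\in[6j-1,6j+4]$, and these windows are disjoint. On a downward sweep the gates are nonpositive, so the registers do not move. On an upward sweep, $\tilde\psi_j$ rises from $0$ to $\Lambda_1$ and returns. The gate $\psi_j\ge\tilde\psi_j$ does the same, but rests at $\Lambda_1$ for one time unit. The integrals over the flanks cancel. Hence $\xi_{i_j}$ changes monotonically by exactly $w_j\sigma(\varphi_j(\xi))$, within three time units.

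Each upward sweep thus executes the program once. If $N<\infty$, the flag starts to rise at $s_N=6m+(N-1)(12m+14+2\pi)$.

Take $z_\perp:=(h-a,\,v-1,\,\psi,\,\tilde\psi,\,\xi-\xi_\theta^0)$. Near $\Sigma$ we have $a'=a$ and $(h-a)'=v-1$, and all other derivatives vanish. This gives (b) and (c). Finally, write the field plus $z$ as a combination of rectifiers, using $s=\sigma(s)-\sigma(-s)$. Replace each $\sigma$ by $\sigma_{\Lambda_0}$, where the integer $\Lambda_0$ exceeds all arguments near $\Sigma$ and along the uniformly bounded solutions $z^*$. This gives (a). ∎

### Proof of Theorem 1: Error Bound and Restart

Let the integer $L\ge1$ be a Lipschitz constant of all $F_\theta$. Choose an integer $\Gamma$ with $\|F_\theta(z)+z\|\le\Gamma-6$ for all $z$, and put $K:=8L$. An integer $G\ge\max\{K\Gamma,\Lambda_0\}$ will be fixed in the proof of Lemma 4. Set
$$\Lambda:=2G,\qquad \nu:=\frac1{360G},\qquad \mu(s,t):=\sigma_\Lambda(s)-\sigma_\Lambda(s-t).$$
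The number $\mu(s,t)$ is zero or has the sign of $t$, and $|\mu(s,t)|\le\min\{|t|,\Lambda\}$. For $s\le\Lambda$ and $t\ge0$ it equals $\min\{\sigma(s),t\}$.

Let $\lambda_1,\dots,\lambda_{2k}$ be the functions $-a$, $a-\frac12$, and plus and minus the entries of $z_\perp$. Then $\operatorname{dist}(z,\Sigma)=\max_i\sigma(\lambda_i(z))$. The supervised simulator has state $Z=(z,r,\beta,g)$ and dynamics
$$\begin{aligned}
z'&=F_\theta(z)-\mu(Kz,g)+\mu(-Kz,g)+(4\eta,0)+d_z,\\
r'&=-r+(L+1)\sum_i\big[\mu(\lambda_i(z),r)+\sigma_\Lambda(-r)\big]+2\sigma_\Lambda(g)+6\eta+d_r,\\
\beta'&=-\beta+\sigma_1(f-r)+d_\beta,\\
g'&=-g+G\,\sigma_1(\beta-\tfrac12)+\eta+d_g.
\end{aligned}\tag{4}$$
Here $r$ will bound the simulation error, $\beta$ detects a flag that exceeds this bound, and $g$ is the pulse, which also resets $z$. For $\delta>0$, a *$\delta$-solution* is a solution of (4) with continuous inputs satisfying
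$$\delta\le\eta\le1,\qquad\|d\|\le\nu(\eta+|g|).$$

Every $\delta$-solution on a half-line enters the box
$$\mathcal B:\quad 0\le g\le2G,\quad\|z\|\le\Gamma,\quad0\le r\le2k(L+1)\Gamma+4G+8,\quad|\beta|\le2,$$
and no $\delta$-solution leaves it. To see this, take the conditions in the order listed. Once the earlier ones hold, a coordinate on or beyond its bound moves inward at a rate bounded away from zero. For $z$, this uses that the reset term opposes the sign of each entry when $g\ge0$. For $r\le0$, it uses that every bracket is nonnegative.

In $\mathcal B$ we have $\|d\|\le1/120$, and the reset term equals $-Kz$ clipped componentwise to $[-g,g]$.

The next lemma shows that the pulses stop when the precision is too low to follow the machine until it halts.

**Lemma 3.** *Let $\delta>0$ and $\delta\ge2^{-N}$. Along every $\delta$-solution on $[0,\infty)$, the integral $\int_0^\tau(g-2\eta)$ is bounded above in $\tau$.*

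*Proof.* We may assume that the solution lies in $\mathcal B$. Define
$$E(z):=\inf_{s\in\mathbb R}\big\{\|z-z^*(s)\|+\Pi(s)\big\},\qquad\Pi(s):=\delta\,\sigma(e^s-1).$$
Then $E(z)\le\operatorname{dist}(z,\Sigma)$. If $f^*(s)>0$, then $s>2N$ and so $\Pi(s)\ge1$. Hence $f^*\le\Pi$, which gives $f\le E(z)$.

Compare $z(\tau+t)$ with $z^*(s+t)$ by Gronwall's inequality, and use $\Pi(s+t)\le e^t\Pi(s)+\delta(e^t-1)$. Taking the infimum over $s$ and letting $t\downarrow0$ yields
$$E'\le LE+\delta+\|z'-F_\theta(z)\|\le LE+(1+\nu)g+(5+\nu)\eta.$$
Whenever $r\le E$, some $\sigma(\lambda_i(z))$ is at least $r$, and therefore
$$r'\ge Lr+(2-\nu)g+(6-\nu)\eta\ge\delta.$$
Since $E$ is bounded, $r\ge E$ holds at some time. It holds from then on, because $r'>E'$ whenever $r=E$.

Thus eventually $f\le r$, so that $\beta'=-\beta+d_\beta$, and eventually $\beta<\frac12$. After that,
$$g'\le-(1-\nu)g+(1+\nu)\eta\le-(1-\nu)(g-2\eta).$$
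The claim follows by integration, since $g$ is bounded. ∎

At higher precision the pulses recur.

**Lemma 4.** *For a suitable $G$ there are constants $c_0,c_1$ such that the following holds. Let $N<\infty$, $\delta\le2^{-c_0N}$ and $T_\delta:=c_1\log(1/\delta)$. Every $\delta$-solution with $Z(0)=0$ and $\eta\le\sqrt\delta$ satisfies*
$$\int_s^\tau g\ \ge\ \frac{\tau-s}{T_\delta}-2$$
*for all $0\le s\le\tau$ in its interval of definition.*

*Proof.* The origin belongs to
$$\mathcal W:=\{Z\in\mathcal B:\ K\|z\|\le g\le20\sqrt\delta,\ \beta\le\tfrac14\}.$$
It suffices to show that a solution starting in $\mathcal W$ returns to $\mathcal W$ within time $T_\delta$ and accumulates $\int g\ge1$ on the way, unless its interval ends first. By taking $c_0$ large, we may assume that $\delta$ is below any given constant. The cycle has four stages.

*1) Waiting.* This stage lasts as long as $a<\frac12$, $\beta<\frac12$, and $z$ lies in the neighborhood of Lemma 2(b). During it, $g$ remains at most $20\sqrt\delta$. The inequality $Ka+g\ge0$ persists, because at equality
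$$(Ka+g)'\ge(K-2)g+4K\eta-(K+1)\nu(\eta+g)>0.$$
In particular $a\ge-g/8$, and so
$$(a-2g)'\ge a+\tfrac78g+\eta\ge\tfrac14|a-2g|+\delta.$$
The stage therefore lasts $O(\log(1/\delta))$.

Since $z_\perp'=Jz_\perp+O(\sqrt\delta)$ and $J^2=0$, we have $z_\perp=O(\sqrt\delta\log^2\delta)=O(\delta^{1/3})$. It follows that $\operatorname{dist}(z,\Sigma)$, $r'+r$ and $\beta'+\beta$ are $O(\delta^{1/3})$. So the stage can only end with $a=\frac12$. It lasts at least $\frac12\log(1/\delta)-O(1)$, because $a'\le a+O(\sqrt\delta)$. At its end,
$$Z=(z^*(-\log2),0,0,0)+O(\delta^{1/3}).$$

*2) Computing.* Let $\beta^*$ solve $(\beta^*)'=-\beta^*+f^*$ with $\beta^*(0)=0$. Let $s_1\le s_N+4$ be the first time at which $\beta^*=\frac12$. Up to $s_1$, the function $Z^*=(z^*,0,\beta^*,0)$ solves (4) with $\eta=0$ and $d=0$.

The actual inputs satisfy $\eta\le\sqrt\delta$ and $\|d\|\le\sqrt\delta+\|Z-Z^*\|$. By Gronwall's inequality, the solution arrives within $e^{O(N)}\delta^{1/3}$ of $Z^*(s_1)$ after time $O(N)$. For large $c_0$, this error is below any given constant.

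Moreover, $f^*(s_1)-\frac12\ge\frac1{40}$. Indeed, either $f^*(s_1)=1$, or $s_1\le s_N+3$ and $\frac12\le(1-e^{-3})f^*(s_1)$.

*3) Firing.* We show that $g$ reaches $K\Gamma$. While $g\le K\Gamma$, the derivatives of $-f$, $r$ and $\beta$ have upper bounds that depend only on $k,L,\Gamma$. So there is $t_0\in(0,1]$, independent of $G$, such that $\sigma_1(f-r)-\beta$ needs at least time $t_0$ to fall from $\frac1{50}$ to $\frac1{60}$.

Fix $G\ge2000K\Gamma/t_0^2$. Then take $c_0$ so large that the error in stage 2 is at most $t_0/1000$. Suppose that $g$ stays below $K\Gamma$ for the next $t_0$ time units. Then $\beta'\ge\frac1{120}$ on this interval, and $\beta-\frac12\ge t_0/480$ on its second half. There,
$$g'\ge-2K\Gamma+Gt_0/480>2K\Gamma/t_0,$$
which contradicts $0\le g<K\Gamma$.

*4) Resetting.* When $g$ reaches $K\Gamma$, we have $K\|z\|\le g$. As long as this holds, the reset term is $-Kz$ and
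$$\|z\|'\le-7L\|z\|+4\eta+\|d\|. \tag{5}$$
The inequality $K\|z\|\le g$ persists while $g\ge20\sqrt\delta$. Indeed, at equality (5) gives $K\|z\|'\le-5Lg$, whereas $g'\ge-2g$.

By (5), we have $\|z\|\le\frac18$ after time $O(1)$, and then $\beta\le\frac14$ after a further time $O(1)$. At that point $g$ still exceeds $20\sqrt\delta$, and afterwards $g'\le-g/2$. The solution thus returns to $\mathcal W$ after time $O(\log(1/\delta))$. From $g'\ge-2g$ we get $\int g\ge(K\Gamma-20\sqrt\delta)/2\ge1$ over this stage.

Since $N\le\log_2(1/\delta)$, the whole cycle takes time $O(\log(1/\delta))$. ∎

### Proof of Theorem 1: Realization as a Feedback Optimization Loop

For $0\le\eta\le1$, system (4) can be written as
$$Z'=-Z+\mathsf B\big[\sigma(\mathsf CZ+\mathsf c_\theta+\mathsf k\eta)-\sigma(\mathsf CZ+\mathsf c_\theta+\mathsf k\eta-\mathsf l)\big]+d. \tag{6}$$
The data are rational and $\|\mathsf l\|\le\Lambda$. Only the vector $\mathsf c_\theta$ depends on $\theta$, and it does so affinely. Put
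$$C_1:=60\Lambda\|\mathsf B\|,\qquad C_2:=C_1\|\mathsf C\|+\max_{0\le\theta\le1}\|\mathsf c_\theta\|+\|\mathsf k\|+\Lambda.$$
An integer $M\ge6$ will be fixed in Lemma 6. Set $\rho_*:=1/(3M)$ and $\kappa:=1/(6MC_1)$.

The plant has inputs $u=(u_0,u^+,u^-)$, where $u_0$ is scalar and $u^\pm$ have the length of $\mathsf l$. Its states are first-order lags,
$$\dot x_0=u_0-x_0,\qquad\dot x^\pm=u^\pm-x^\pm,\qquad\dot\chi=\tfrac14(u_0-\chi).$$
Define the linear signals
$$\begin{gathered}
e_0:=u_0-x_0,\qquad \hat Z:=\mathsf B(u^+-u^--x^++x^-),\\
\alpha:=\mathsf C\hat Z+\mathsf c_\theta e_0+M\mathsf k(x_0-\chi),
\end{gathered}$$
and let $\hat g$ be the last entry of $\hat Z$. The outputs are
$$y_0=\tfrac12u_0-\chi+\tfrac\kappa2\hat g,\qquad y^+=2\alpha-\tfrac12x^+,\qquad y^-=2\alpha-2\mathsf le_0-\tfrac12x^-.$$
At steady state, $e_0$, $\hat Z$ and $\alpha$ vanish, so $y=-\frac12u$ as claimed. Take $R:=\operatorname{diag}(\frac14,1,\dots,1)$.

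Let $\delta:=1/\epsilon$, and let primes denote derivatives with respect to $\tau=\epsilon t$. The loop (3) becomes
$$\begin{aligned}
u_0'&=\tfrac14\big[-u_0+\sigma(u_0-2\chi+\kappa\hat g-2\bar y)\big],\\
(u^+)'&=-u^++\sigma\big(\alpha-\tfrac14x^+-\tfrac12\bar y\mathbf 1\big),\\
(u^-)'&=-u^-+\sigma\big(\alpha-\mathsf le_0-\tfrac14x^--\tfrac12\bar y\mathbf 1\big),\\
x_0'&=\delta(u_0-x_0),\quad(x^\pm)'=\delta(u^\pm-x^\pm),\quad\chi'=\tfrac\delta4(u_0-\chi).
\end{aligned}\tag{7}$$
When $u_0,\chi>0$, write
$$\rho:=\frac{\chi}{u_0},\quad\gamma:=\frac{u_0'}{u_0},\quad U:=u_0+4\chi,\quad\Omega(v,w):=\max\Big\{\frac{\|v\|}U,\frac{\|w\|}{8\chi}\Big\}.$$
Consider the conditions
$$\begin{gathered}
u_0>0,\qquad\chi\ge\bar y,\qquad2\chi\le x_0\le4\chi,\qquad\delta\le\rho\le\rho_*,\\
\Omega(u^+-u^-,x^+-x^-)\le5\Lambda,\qquad\Omega(u^\pm,x^\pm)\le5C_2.
\end{gathered}\tag{8}$$

**Lemma 5.** *For every $\delta>0$, each trajectory of (7) either converges to the origin or eventually satisfies (8). Once (8) holds, it continues to hold as long as $\rho\le\rho_*$.*

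*Proof.* Let $(v,w)$ be one of the pairs $(u^+-u^-,x^+-x^-)$ and $(u^\pm,x^\pm)$. Since $\sigma$ is $1$-Lipschitz and $\bar y\ge0$,
$$\|v\|'\le-\|v\|+\tfrac14\|w\|+\iota,\qquad\|w\|'\le\delta(\|v\|-\|w\|). \tag{9}$$
Here $\iota=\Lambda|e_0|$ for the first pair, and $\iota=\|\alpha\|+\Lambda|e_0|$ for the other two. The matrix of this comparison system is Metzler and Hurwitz, so $\iota\to0$ implies $(v,w)\to0$.

Let $j_0:=u_0'+u_0/4\ge0$. If $\int_0^\infty j_0<\infty$, then $u_0,x_0,\chi\to0$. By (9), the first pair tends to zero. Hence $\alpha\to0$, and the other two pairs tend to zero as well.

Assume from now on that $\int_0^\infty j_0=\infty$. If a stable first-order lag has an eventually nonnegative input with infinite integral, then its output is eventually positive and has infinite integral. This applies to $u_0$, and then to $x_0$ and $\chi$. It also applies to $4\chi-x_0$ and $\chi'+\chi/4$, because
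$$(4\chi-x_0)'=-\delta(4\chi-x_0)+3\delta\chi,\qquad(\chi'+\tfrac14\chi)'=\tfrac\delta4\big[j_0-(\chi'+\tfrac14\chi)\big].$$
So eventually
$$u_0>0,\qquad0<x_0\le4\chi,\qquad U'\ge-U/4. \tag{10}$$

Suppose that (10) holds and that $\iota\le C'U$ for some constant $C'>0$. If the first term attains the maximum in $\Omega=\Omega(v,w)$, then (9) gives
$$(\|v\|/U)'\le-\tfrac34\Omega+\tfrac{2\chi}U\Omega+C'\le-\tfrac14\Omega+C'.$$
If the second term attains it, then
$$\Big(\frac{\|w\|}{8\chi}\Big)'\le\frac{\delta\Omega}{8\chi}\big[(U-8\chi)-2(u_0-\chi)\big]\le-\tfrac\delta4\Omega.$$
Hence $\Omega\le5C'$ holds eventually, and persists once it holds. Since $|e_0|\le U$, this applies to the first pair with $C'=\Lambda$. As a result,
$$\|\hat Z\|\le C_1(u_0+\chi),\qquad\kappa|\hat g|/u_0\le\rho_*(1+\rho). \tag{11}$$

Next, (7) gives
$$4\gamma=\max\Big\{-1,\ -2\rho+\frac{\kappa\hat g-2\bar y}{u_0}\Big\},\qquad\rho'=\tfrac\delta4(1-\rho)-\gamma\rho. \tag{12}$$
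For $\rho_*\le\rho\le1$, we obtain $\gamma\le-\rho_*/8$ from (11), and thus $\rho'\ge\rho_*^2/8$. If $\rho\ge\rho_*$ at some late time, then eventually $\rho\ge1$. But then $j_0=0$ by (11), contrary to our assumption. So eventually $\rho<\rho_*\le1/18$.

While $\rho\le\rho_*$, we have $\gamma\le\rho_*/2$ and
$$\chi'\ge\delta\chi,\qquad(x_0-2\chi)'\ge\delta u_0/4,\qquad\rho'\ge\delta/8\ \text{ whenever }\rho\le\delta.$$
Therefore $\chi\ge\bar y$, $x_0\ge2\chi$ and $\rho\ge\delta$ hold eventually and persist. Now $0\le M(x_0-\chi)\le u_0$, so $\|\alpha\|+\Lambda|e_0|\le C_2U$. The estimate for $\Omega$ then applies to the other two pairs with $C'=C_2$, which proves (8).

For the last assertion, note that $\chi$ increases while $\rho\le\rho_*$, so $U'\ge-U/4$ holds automatically. The conditions $u_0>0$ and $x_0\le4\chi$ persist by their lag equations. The others were shown to persist above. ∎

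**Lemma 6.** *For a suitable $M$, on every interval on which (8) holds,*
$$Z:=\frac{\mathsf B(u^+-u^-)}{u_0}\qquad\text{with}\qquad\eta:=\frac{M(x_0-\chi)}{u_0}$$
*is a $\delta$-solution. Moreover,*
$$M\rho\le\eta\le3M\rho,\qquad\kappa g-5\rho\le4\gamma\le\kappa g-\rho. \tag{13}$$

*Proof.* The bounds on $\eta$ follow from $2\chi\le x_0\le4\chi$, and they imply $\delta\le\eta\le1$. By (8), $\|\hat Z/u_0-Z\|\le C_1\rho$ and $\bar y/u_0\le\rho$. By (11), the second term attains the maximum in (12). This gives the bounds on $\gamma$.

From (7),
$$Z'=-Z-\gamma Z+\mathsf B\Big[\sigma\Big(\frac{y^+-\bar y\mathbf 1}{2u_0}\Big)-\sigma\Big(\frac{y^--\bar y\mathbf 1}{2u_0}\Big)\Big].$$
By (8), $Z$ is bounded and the ratios $x_0/u_0$ and $x^\pm/u_0$ are $O(\rho)$, with constants independent of $M$. The two arguments of $\sigma$ therefore differ from those in (6) by $O(\rho)$. So (6) holds with $\|d\|\le C_3(\rho+\kappa|g|)$, where $C_3$ is independent of $M$. Choosing $M\ge C_3/\nu$ gives $\|d\|\le\nu(\eta+|g|)$. ∎

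*Proof of (i).* Let $\epsilon\le2^N$, and suppose that some trajectory does not converge to the origin. By Lemma 5, it eventually satisfies (8). Then $\chi'\ge\delta\chi$, so $u_0>\chi\to\infty$. On the other hand, (13) and $6M\kappa\le1$ give
$$4(\log u_0)'\le\kappa g-\rho\le\kappa(g-2\eta).$$
By Lemmas 6 and 3, $u_0$ is bounded, a contradiction. So all trajectories converge, and Lemma 1 gives stability.

*Proof of (ii).* Let $\epsilon\ge2^{cN}$ with $c\ge c_0$ large. Start from
$$\chi=1+\bar y,\qquad x_0=2\chi,\qquad u_0=\chi/\delta,\qquad u^\pm=x^\pm=0.$$
Then (8) holds, $\rho=\delta$ and $Z=0$. As long as $3M\rho\le\sqrt\delta$, Lemmas 5, 6 and 4 apply. With (13), they give
$$4\log\frac{u_0(\tau)}{u_0(s)}\ge\Big(\frac\kappa{T_\delta}-\sqrt\delta\Big)(\tau-s)-2\kappa\qquad(0\le s\le\tau).$$
For large $c$ we have $\sqrt\delta\le\kappa/(2T_\delta)$. Hence
$$u_0(\tau)\ge e^{\gamma_0(\tau-s)-1}u_0(s),\qquad\gamma_0:=\frac\kappa{8T_\delta}. \tag{14}$$
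Since $\chi'\le\delta u_0/4$, it follows that
$$\rho(\tau)\le e\,\delta\Big(1+\frac1{4\gamma_0}\Big)=O\big(\delta\log(1/\delta)\big).$$
For large $c$, this is strictly less than $\sqrt\delta/(3M)$. So the condition $3M\rho\le\sqrt\delta$ never fails, and (14) holds for all time. Theorem 1 is proved. ∎

## IV. Application to Gain Tuning

The bound of [1] is one procedure that turns problem data into a safe gain. Theorem 1 limits every such procedure that always terminates, even on loops whose critical gain is finite.

**Corollary 2.** *Let an algorithm assign a positive rational number $\hat\epsilon$ to each loop (3) with rational data. For every integer $q\ge1$, there is a loop in the family of Theorem 1 with $q\hat\epsilon<\epsilon_c<\infty$. The same holds if $q$ is any computable function of the data.*

*Proof.* Otherwise, with $\bar y=1$, every halting input would satisfy $2^{N(\theta)}\le\epsilon_c\le q\hat\epsilon$. Running the machine for $\lceil q\hat\epsilon\rceil$ steps would then decide whether it halts. ∎

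One might instead search for a certificate of stability at every gain, such as a gain-dependent Lyapunov function, without bounding its size. This cannot succeed on all such loops either.

**Corollary 3.** *Consider any notion of finite certificate that can be checked by an algorithm and that implies $\epsilon_c=\infty$. Then infinitely many loops in the family of Theorem 1 have $\epsilon_c=\infty$ but no certificate.*

*Proof.* Otherwise, fix $\bar y=1$ and enumerate certificates while running the machine. For all but finitely many input codes, exactly one of the two searches would succeed. This would decide the halting problem. ∎

**Remark 1.** Any statement that can be refuted by a finite computation is equivalent to the stability of one loop at every gain. For example, one member of the family needs no time-scale separation if and only if Goldbach's conjecture is true.

**Remark 2.** The inequality constraints are essential. For a quadratic cost the loop is linear, and the Routh–Hurwitz conditions are polynomial inequalities in $\epsilon$. The critical gain can then be computed exactly.

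**Remark 3.** The construction uses direct feedthrough, so its constraints involve states and inputs jointly. The general setting of [1] allows this, but the swing-equation model in its application has $D=0$. We make no claim for plants without feedthrough, for power grids in particular, or for controllers with additional dynamics such as that of [8]. The dimension in Theorem 1 is fixed but large.

## V. Conclusions

For gradient feedback optimization of stable linear plants with feedthrough and convex soft constraints, a safe gain is easy to compute, while the critical gain can encode the running time of an arbitrary program. On this class, no terminating tuning rule has bounded conservatism, and every checkable condition for stability without time-scale separation is incomplete. Exact answers require further structure in the plant or the cost. Whether the swing dynamics of a power grid provide enough structure remains open.
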